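# Gradient Descent Ascent without a Lagrangian Oracle: A Tight Approximation Scheme for Min-Max Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a min-max Stackelberg game, the first player's move restricts the second player's options through $K$ constraints. For convex-concave objectives and constraints, Goktas and Greenwald state an $O(1/\varepsilon^2)$ iteration bound for a variant of gradient descent ascent (GDA) that receives the optimal KKT multipliers from an oracle. We remove the oracle, without assuming that the value function is convex. Our deterministic algorithm returns a feasible, global $\varepsilon$-Stackelberg equilibrium after $O(1/\varepsilon^2)$ iterations of $\binom{K+s}{s}$ independent GDA runs, where $s=O(1/\varepsilon^2)$. Its total work is therefore polynomial in $K$ at every fixed accuracy. If the oracle is available, one run suffices.

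We also show that this cost is unavoidable. Let $\Lambda$ bound the multipliers, $G$ the constraints' Lipschitz constants, and $R$ the radius of the second player's strategy set. For every fixed $s$, accuracy $\varepsilon>\Lambda GR/\sqrt s$ takes $O(K^s)$ gradient queries, while accuracy $\varepsilon<\Lambda GR/\sqrt s$ requires $\Omega(K^s)$, even with randomization. As an application, we obtain an approximation scheme for robust feasibility whose exponent has optimal order under Gap-ETH.

## 1 Introduction

Many problems in learning, robust design and economics ask for the decision whose worst-case loss is smallest. They are modelled as **min-max games** $\min_{x\in X}\max_{y\in Y}f(x,y)$. When $f$ is convex-concave, the order of play is irrelevant, and the average iterates of **gradient descent ascent** (GDA) solve the game in $O(1/\varepsilon^2)$ steps [18].

In a **min-max Stackelberg game** [7], the outer player's decision also limits the inner player's choices:
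$$\min_{x\in X}\ \max_{y\in Y:\ g(x,y)\ge 0} f(x,y),\qquad g=(g_1,\dots,g_K).$$
The inner maximum, as a function of $x$, is the **value function** $V$. It need not be convex even if $f$ and all $g_k$ are convex-concave, and minimizing it is NP-hard [22].

Goktas and Greenwald [8] approach these games through a **Lagrangian oracle**, which supplies the KKT multipliers $\lambda^*$ at an equilibrium. They implement the oracle for a class of games with homogeneous structure that includes Fisher markets. Their algorithm GDALO iterates, with $\eta=1/\sqrt T$,
$$x^{(t+1)}=\Pi_X\big[x^{(t)}-\eta\nabla_x(f+\lambda^*\!\cdot g)\big],\qquad y^{(t+1)}=\Pi_{\{y\in Y:\,g(x^{(t)},y)\ge0\}}\big[y^{(t)}+\eta\nabla_y f\big].$$
Their main theorem states that the expected payoff at a uniformly random iterate is within $O(1/\sqrt T)$ of the equilibrium payoff. They leave open whether the average iterates converge. The next example shows that they need not, and that the lower half of the payoff estimate also needs repair.

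**Example 1.1.** Let $X=[-2,2]$, $Y=[-2,2]\times[0,2]$, $f=xy_1-y_2$ and $g=y_2-x+\frac12$. The assumptions of [8] hold. Here $V(x)=2|x|-(x-\frac12)_+\ge0$, the equilibrium payoff is $0$, and $\lambda^*=0$.

Start GDALO at $x=1$, $y=(0,\frac12)$. The projections act coordinatewise and $|1+i\eta|^T\le\sqrt e<2$, so $x^{(t)}+iy_1^{(t)}=(1+i\eta)^t$ for $t\le T$. Summing geometric series shows that the averages of $x^{(t)}$, $y_1^{(t)}$ and $x^{(t)}y_1^{(t)}$ are $O(\eta)$. On the other hand,
$$y_2^{(t+1)}\ge(x^{(t)}-\tfrac12)_+\ge(\cos(t\arctan\eta)-\tfrac12)_+ .$$
The average of the right side is a Riemann sum over a growing number of periods, and tends to $(\sqrt3-\pi/3)/(2\pi)>0.1$. For large $T$, both the expected payoff and the payoff at the average iterate are therefore below $-0.1$, although a best response always earns at least $0$. The step of [8] that fails is the use of non-expansiveness against a point outside the current feasible set.

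In this paper, we prove a global convergence theorem for the same class of games that needs no oracle. The constants $\Lambda,G,R$ below are defined in Section 3.

1. **An approximation scheme** (Theorem 4.1). We run GDA once for each member of an explicit list of $\binom{K+s}{s}$ sparse multipliers, with $s=\lceil4(\Lambda GR/\varepsilon)^2\rceil$. After $O(1/\varepsilon^2)$ iterations we deterministically obtain a feasible pair in which both strategies are $\varepsilon$-optimal. With the oracle, the list has one member, and we recover the rate stated in [8] with this stronger conclusion.
2. **Matching lower bounds** (Theorems 4.3 and 4.4). At fixed accuracy, the best possible exponent of $K$ in the query complexity is within $1$ of $(\Lambda GR/\varepsilon)^2$. When $K$ and $\varepsilon$ vary together, the query complexity is $\binom{K+\lceil\varepsilon^{-2}\rceil}{K}^{\Theta(1)}$.
3. **An application** (Section 5). Robust feasibility margins can be approximated in time polynomial in the input, with degree $O(1/\varepsilon^2)$. Under Gap-ETH, this order is optimal already for linear constraints.

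**Related Work.** Earlier global convergence rates assume a Lagrangian oracle or a convex value function. For convex $V$, Goktas and Greenwald [7] give an $O(1/\varepsilon^3)$ bound for nested GDA, and Goktas, Prakash and Greenwald [9] treat stochastic gradients. Goktas, Zhao and Greenwald [10] study no-regret dynamics with the oracle. They suggest treating the multiplier as a hyperparameter when no oracle exists, and our results determine how large that search must be.

Tsaknakis, Hong and Zhang [22] prove NP-hardness and develop duality for coupled linear constraints. Later work on general coupled constraints targets stationary points [3, 16, 23]. For smooth problems that are concave in $y$, the best bound we know is $O(\varepsilon^{-4})$ queries for an $\varepsilon$-KKT point, due to Zhang, Zhang, Xu and Dai [23]. Such a point need not be globally near-optimal. We know of no earlier global guarantee for our class that is dimension-free and polynomial in $K$.

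Enumerating sparse vectors is a classical route to approximation schemes. It was used for Nash equilibria by Lipton, Markakis and Mehta [14] and Barman [2], and for polynomial systems by Deligkas et al. [5]. For constraints affine in $y$, our Theorem 3.2 follows from Maurey's sampling argument [20]. Related results include dimension-free Helly theorems [1], their use in constraint sampling [13], and bounds on sampled optimal values [11]. For concave constraints, sampling need not approximate the Lagrangian uniformly, and we instead adapt the regularization and stability idea of Shalev-Shwartz et al. [21].

Our query lower bounds hide a point just outside a ball, a device familiar from the complexity of estimating diameters [15]. Our hardness reduction groups clauses in the manner of other Gap-ETH reductions [4].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\Pi_C$ for projection onto a closed convex set $C$, and $t_+=\max\{t,0\}$. The vector $e_k$ is the $k$th coordinate vector, $\mathbf 1_S$ is the indicator vector of $S$, and $\mathbb N$ contains $0$.

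**Problem Definition.** A game $(X,Y,f,g)$ has non-empty compact convex strategy sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$. Put
$$Y(x)=\{y\in Y:g(x,y)\ge0\},\qquad V(x)=\max_{y\in Y(x)}f(x,y),\qquad V^*=\min_{x\in X}V(x).$$
We call $x\in X$ **$\varepsilon$-optimal** if $V(x)\le V^*+\varepsilon$. Following [8], a pair with $y\in Y(x)$ is an **$(\varepsilon,\delta)$-Stackelberg equilibrium** if
$$V(x)-\delta\le f(x,y)\le V^*+\varepsilon.$$
An $\varepsilon$-optimal $x$ and a feasible $\delta$-best response form such a pair. Conversely, the outer strategy in any such pair is $(\varepsilon+\delta)$-optimal.

A **query** returns the values and partial gradients of $f$ and $g$ at one point. As in [8], algorithms may project onto $X$, $Y$ and $Y(x)$. At points of non-differentiability, $\nabla_x$ and $\nabla_y$ denote a subgradient and a supergradient.

**Mathematical Preliminaries.** We use the standard regret bound for online gradient descent [24]. Let $\phi_0,\dots,\phi_{T-1}$ be convex on $C$ with subgradients of norm at most $\ell$, and suppose $C$ lies within distance $r$ of $u^{(0)}\in C$. Then projected gradient descent with step $r/(\ell\sqrt T)$ satisfies
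$$\frac1T\sum_{t<T}\big(\phi_t(u^{(t)})-\phi_t(u)\big)\le\frac{\ell r}{\sqrt T}\qquad\text{for all }u\in C.\tag{1}$$

## 3 Sparse KKT Multipliers

In this section, we reduce a Stackelberg game to a short list of games with independent strategy sets. We work in the setting of [8], with bounded subgradients in place of continuous gradients.

**Assumption 3.1.** 1. (Slater's condition) For each $x\in X$, some $y\in Y$ has $g_k(x,y)>0$ for all $k$. 2. The functions $f,g_1,\dots,g_K$ are continuous, convex in $x$ and concave in $y$. 3. Their partial sub- and supergradients exist and are bounded on $X\times Y$.

Under this assumption $V^*$ is attained [7]. For $\lambda\ge0$, define
$$\mathcal L_x(y,\lambda)=f(x,y)+\lambda\cdot g(x,y),\qquad\Phi(x,\lambda)=\max_{y\in Y}\mathcal L_x(y,\lambda).$$
Strong duality gives $V(x)=\min_{\lambda\ge0}\Phi(x,\lambda)$. An **optimal multiplier**, which is what the oracle returns, is a $\lambda^*\ge0$ with $\Phi(x^*,\lambda^*)=V^*$ for some $x^*\in X$.

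Our bounds use five positive constants, which are given to the algorithm:

- $D$ and $R$ bound the radii of $X$ and $Y$ about initial points $x^{(0)}\in X$ and $y^{(0)}\in Y$.
- $G$ bounds the Lipschitz constant of every $g_k(x,\cdot)$.
- $\Lambda$ bounds $\|\lambda^*\|_1$ for some optimal multiplier.
- $\ell$ bounds $\|\nabla_x\mathcal L\|$ and $\|\nabla_y\mathcal L\|$ whenever $\lambda\ge0$ and $\|\lambda\|_1\le\Lambda$.

Slater's condition supplies $\Lambda$. If $g_k(x^*,\tilde y)\ge\sigma>0$ for all $k$, then $\mathcal L_{x^*}(\tilde y,\lambda^*)\le V^*$ gives
$$\|\lambda^*\|_1\le\frac{V^*-f(x^*,\tilde y)}{\sigma}\le\frac{\max f-\min f}{\sigma}.\tag{2}$$

An $\ell_1$-net of the possible multipliers has size exponential in $K$. We use instead the grid
$$\Gamma_s=\Big\{\tfrac{\Lambda}{s}\nu:\ \nu\in\mathbb N^K,\ \|\nu\|_1\le s\Big\},\qquad|\Gamma_s|=\binom{K+s}{s}\le(K+1)^s.$$
Every point of this grid may be far from $\lambda^*$ in $\ell_1$. The next theorem, proved in Appendix B, shows that one of them is nevertheless almost as good.

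**Theorem 3.2.** *Suppose Assumption 3.1 holds, and let $s\ge1$ be an integer. For every $x\in X$ and every $\lambda\ge0$ with $\|\lambda\|_1\le\Lambda$, some $\lambda'\in\Gamma_s$ satisfies*
$$\Phi(x,\lambda')\le\Phi(x,\lambda)+E_s,\qquad E_s:=\Lambda GR\,\frac{\sqrt{\min\{K,s\}}}{s}\le\frac{\Lambda GR}{\sqrt s}.$$
*In particular,*
$$V^*\le\min_{\lambda\in\Gamma_s}\min_{x\in X}\max_{y\in Y}\mathcal L_x(y,\lambda)\le V^*+E_s.$$
*If $f$ is $\mu$-strongly concave in $y$, then $E_s$ can be replaced by $\Lambda^2G^2\min\{K,s\}/(2\mu s^2)$.*

## 4 GDA without Optimal KKT Multipliers

We now state our main results, whose proofs are in Appendix C. Algorithm 1 solves the game associated with each candidate multiplier and keeps the best outer strategy. It then freezes that strategy before computing the inner response. The inner player thus faces a fixed feasible set, which avoids the failure in Example 1.1.

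> **Algorithm 1: Grid GDA**
>
> **Inputs:** the game, a finite set $\Gamma$ of multipliers, $T$, $x^{(0)}$, $y^{(0)}$.
>
> 1. Independently for each $\lambda\in\Gamma$, and for $t=0,\dots,T-1$, set
> $$x^{(t+1)}=\Pi_X\Big[x^{(t)}-\tfrac{D}{\ell\sqrt T}\nabla_x\mathcal L_{x^{(t)}}(y^{(t)},\lambda)\Big],\qquad y^{(t+1)}=\Pi_Y\Big[y^{(t)}+\tfrac{R}{\ell\sqrt T}\nabla_y\mathcal L_{x^{(t)}}(y^{(t)},\lambda)\Big].$$
> Record $\bar x_\lambda=\frac1T\sum_{t<T}x^{(t)}$ and $v_\lambda=\frac1T\sum_{t<T}\mathcal L_{x^{(t)}}(y^{(t)},\lambda)$.
> 2. Choose $\hat\lambda\in\arg\min_{\lambda\in\Gamma}v_\lambda$ and set $\hat x=\bar x_{\hat\lambda}$.
> 3. Starting at $\Pi_{Y(\hat x)}(y^{(0)})$, run projected gradient ascent on $f(\hat x,\cdot)$ over $Y(\hat x)$ with step $R/(\ell\sqrt T)$. Let $\hat y$ be the average of iterates $0,\dots,T-1$.
>
> **Output:** $(\hat x,\hat y)$ and the value estimate $v_{\hat\lambda}$.

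**Theorem 4.1.** *Suppose Assumption 3.1 holds. Run Algorithm 1 with $\Gamma=\Gamma_s$, and put $\varepsilon_{s,T}=E_s+\ell(D+R)/\sqrt T$. Then $\hat y\in Y(\hat x)$, and*
$$V(\hat x)-V^*\le\varepsilon_{s,T},\qquad V(\hat x)-f(\hat x,\hat y)\le\frac{\ell R}{\sqrt T},\qquad|v_{\hat\lambda}-V^*|\le\varepsilon_{s,T}.$$
*If an oracle supplies $\lambda^*$ with $\|\lambda^*\|_1\le\Lambda$, the same conclusions hold for $\Gamma=\{\lambda^*\}$ with $E_s$ replaced by $0$.*

The algorithm has $2T$ sequential gradient steps and makes $(|\Gamma|+1)T$ queries. Each run over $\Gamma_s$ involves at most $s$ constraints. Choosing $s$ and $T$ gives the following.

**Corollary 4.2.** *Let $s$ be an integer with $\varepsilon>\Lambda GR/\sqrt s$. With no Lagrangian oracle and*
$$T=\Big\lceil\frac{\ell^2(D+R)^2}{(\varepsilon-\Lambda GR/\sqrt s)^2}\Big\rceil,$$
*Algorithm 1 returns an $(\varepsilon,\varepsilon)$-Stackelberg equilibrium in which $\hat x$ is $\varepsilon$-optimal. For fixed $\varepsilon,s,D,R,G,\Lambda,\ell$, it makes $O(K^s)$ queries, in any dimension. The choice $s=\lceil4(\Lambda GR/\varepsilon)^2\rceil$ gives $T=O(1/\varepsilon^2)$.*

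Stronger assumptions help in two ways. Strong concavity allows $s=O(1/\varepsilon)$, by Theorem 3.2. If $f$ and the $g_k$ are Lipschitz-smooth, extragradient steps allow $T=O(1/\varepsilon)$, as explained in Remark C.1.

It is natural to hope that an adaptive search over multipliers would do much better than enumeration. It cannot. In the next two theorems, an algorithm may be randomized, knows $X$, $Y$ and $g$ in full, and has unlimited computing time. It pays only for queries to $f$, and must return an $\varepsilon$-optimal strategy with probability at least $1/2$. The hard games satisfy Assumption 3.1 and have affine constraints, a Lipschitz-smooth objective, and dimensions $n=K$, $m=K+1$.

**Theorem 4.3.** *Fix an integer $s\ge1$ and $\Lambda,G,R,\varepsilon>0$ with $\varepsilon<\Lambda GR/\sqrt s$. There are constants $D,\ell$ such that, as $K\to\infty$, every algorithm needs $\Omega(K^s)$ queries on games with these five constants. The smoothness constant of the hard games does not depend on $K$.*

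Write $\kappa=\Lambda GR/\varepsilon$. By Corollary 4.2 and Theorem 4.3, the optimal exponent of $K$ lies between $\lceil\kappa^2\rceil-1$ and $\lfloor\kappa^2\rfloor+1$. The next theorem lets $K$ and $\varepsilon$ vary together.

**Theorem 4.4.** *There is an absolute constant $c_0>0$ with the following property. Let $K\ge2$, $0<\varepsilon\le2^{-13}$ and $s=\lceil\varepsilon^{-2}\rceil$. On games with $D=R=G=1$, $\Lambda=3$ and $\ell=8$, every algorithm needs at least $\frac12\binom{K+s}{s}^{c_0}-1$ queries.*

For these constants, Corollary 4.2 applies with the grid $\Gamma_{36s}$ and $T=O(s)$. Since $\binom{K+36s}{K}\le\binom{K+s}{K}^{36}$, the query complexity is $\binom{K+s}{s}^{\Theta(1)}$ for all sufficiently small $\varepsilon$, uniformly in $K\ge2$.

These bounds also measure how much information a substitute for the oracle must carry. Naming one good grid point takes $O(\log\binom{K+s}{s})$ bits and leaves only $O(1/\varepsilon^2)$ queries to make. Conversely, with $j$ bits of arbitrary advice and $Q$ queries, the proof of Theorem 4.4 gives $2^j(Q+1)\ge\frac12\binom{K+s}{s}^{c_0}$.

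## 5 Application to Robust Feasibility

A system faces a disturbance $x$, after which its operator picks a control $y$ to meet $K$ requirements $\phi_k(x,y)\ge0$. Every disturbance can be handled exactly when the **margin**
$$\mathrm{val}=\min_{x\in X}\max_{y\in Y}\min_{k}\phi_k(x,y)$$
is non-negative. This is the feasibility test of Halemane and Grossmann [12].

Let $X$ and $Y$ be Euclidean unit balls. Let the $\phi_k$ be convex-concave, with $|\phi_k|\le2$ and partial gradients of norm at most $1$. Give the inner player an extra variable $z\in[-3,3]$, and set $f=z$ and $g_k=\phi_k-z$. This game has $V^*=\mathrm{val}$. The choice $z=-3$ satisfies every constraint with slack at least $1$, so (2) gives $\Lambda=5$. The other four constants are also absolute, and Theorem 4.1 yields the following.

**Corollary 5.1.** *For $\varepsilon\le1$, the margin and a worst-case disturbance can be found to additive error $\varepsilon$ with $(K+1)^{O(1/\varepsilon^2)}$ queries and $(n+m)(K+1)^{O(1/\varepsilon^2)}$ arithmetic operations.*

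Query lower bounds do not cover instances that are written out explicitly. For those we use **Gap-ETH** [6, 17]. It asserts that, for some $\zeta>0$, no $O(2^{\zeta N})$-time algorithm distinguishes satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates at least $2\zeta N$ clauses.

**Theorem 5.2.** *Assume Gap-ETH. There is $c_1>0$ such that, for every sufficiently small fixed $\varepsilon$, no algorithm approximates the margin within $\varepsilon$ in time $O(I^{c_1/\varepsilon^2})$, where $I$ is the input length. This holds even when all $\phi_k$ are linear with rational coefficients.*

The reduction is in Appendix A.

## 6 Conclusion

GDA can solve min-max Stackelberg games with convex-concave objective and constraints globally, with neither a Lagrangian oracle nor a convex value function. The number of iterations remains $O(1/\varepsilon^2)$. The price of removing the oracle is a number of parallel runs that is polynomial in $K$, and no algorithm can lower the degree of that polynomial below $(\Lambda GR/\varepsilon)^2-1$.

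Our upper and lower exponents still differ by one, or by two when $(\Lambda GR/\varepsilon)^2$ is an integer. We also have not proved a matching lower bound for strongly concave objectives.

## References

[1] K. Adiprasito, I. Bárány, N. Mustafa, T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete Comput. Geom.*, 2020.

[2] S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*, 2015.

[3] Q. Cao, S. Zeng, J. Zhang, Y. Zhou. A single-loop penalty-based algorithm for stochastic minimax optimization with nonlinear coupled constraints. arXiv:2605.01246.

[4] P. Chalermsook et al. From Gap-ETH to FPT-inapproximability: clique, dominating set, and more. *FOCS*, 2017.

[5] A. Deligkas, J. Fearnley, T. Melissourgos, P. Spirakis. Approximating the existential theory of the reals. arXiv:1810.01393.

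[6] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.

[7] D. Goktas, A. Greenwald. Convex-concave min-max Stackelberg games. arXiv:2110.05192.

[8] D. Goktas, A. Greenwald. Gradient descent ascent in min-max Stackelberg games. arXiv:2208.09690.

[9] D. Goktas, A. Prakash, A. Greenwald. Convex-concave zero-sum Markov Stackelberg games. arXiv:2401.12437.

[10] D. Goktas, J. Zhao, A. Greenwald. Robust no-regret learning in min-max Stackelberg games. *AAMAS*, 2022.

[11] V. Guigues, A. Juditsky, A. Nemirovski. Non-asymptotic confidence bounds for the optimal value of a stochastic program. *Optim. Methods Softw.*, 2017.

[12] K. Halemane, I. Grossmann. Optimal process design under uncertainty. *AIChE J.*, 1983.

[13] T. Kerdreux, I. Colin, A. d'Aspremont. An approximate Shapley-Folkman theorem. arXiv:1712.08559.

[14] R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. *EC*, 2003.

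[15] L. Lovász, M. Simonovits. On the randomized complexity of volume and diameter. *FOCS*, 1992.

[16] Z. Lu, S. Mei. A first-order augmented Lagrangian method for constrained minimax optimization. arXiv:2301.02060.

[17] P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

[18] A. Nedić, A. Ozdaglar. Subgradient methods for saddle-point problems. *J. Optim. Theory Appl.*, 2009.

[19] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.

[20] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[21] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. *COLT*, 2009.

[22] I. Tsaknakis, M. Hong, S. Zhang. Minimax problems with coupled linear constraints: computational complexity and duality. arXiv:2110.11210.

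[23] H. Zhang, M. Zhang, Z. Xu, Y.-H. Dai. ALDER: a single-loop augmented-Lagrangian damped extragradient method for nonconvex–concave minimax problems with nonlinear coupled constraints. arXiv:2611.00691.

[24] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Robust Feasibility: Details

**Proof of Theorem 5.2.** Put $s=\lfloor(\zeta/(25\varepsilon))^2\rfloor$. For small $\varepsilon$, we have $s\ge\zeta^2/(1250\varepsilon^2)$. Take a large Gap-ETH formula with exactly three literals per clause, repeating literals if needed. After deleting $O(\sqrt{sN})$ clauses, we may assume that $N=3sr^2$ for an integer $r$. The formula is then either satisfiable, or every assignment violates at least $\zeta N$ clauses.

*Construction.* Index the coordinates of $\mathbb R^{3N}$ by occurrences of variables. Let $P$ be the orthogonal projection that averages over the occurrences of each variable. Assignments correspond to vectors $\alpha\in\{\pm1\}^{3N}$ with $P\alpha=\alpha$.

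Split the clauses into $s$ equal groups, each containing $9r^2$ occurrences. A *pattern* for group $j$ is a vector $\sigma$ that is $\pm1$ on those occurrences, is zero elsewhere, and satisfies each clause of the group. It need not give equal values to different occurrences of a variable. Each group has $7^{N/s}$ patterns, all of norm $3r$.

Let $X$ and $Y$ be the unit balls of $\mathbb R^{3N}$ and $\mathbb R^s$. For each group $j$ and each of its patterns, define
$$\phi_{j,\sigma}(x,y)=y_j-\frac{\langle\sigma,Px\rangle}{6r}.$$
These functions meet the conditions of Section 5. Let $t_j(x)=\max_\sigma\langle\sigma,Px\rangle/(3r)$, the maximum being over patterns for group $j$. The groups occupy disjoint coordinates, so $\|t(x)\|\le\|Px\|\le1$. Also,
$$\mathrm{val}=\min_x\max_y\min_j\big(y_j-t_j(x)/2\big).$$

*Satisfiable formulas.* For a satisfying assignment $\alpha$, take $x=\alpha/\sqrt{3N}$. Since $\sqrt{3N}=3r\sqrt s$, every $t_j(x)\ge1/\sqrt s$. Every $y\in Y$ has a coordinate that is at most $1/\sqrt s$. Hence $\mathrm{val}\le1/(2\sqrt s)$.

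*Far-from-satisfiable formulas.* Fix $x$, and let $\sigma\in\{\pm1\}^{3N}$ be the sum of one maximizing pattern from each group. Let $\alpha=\operatorname{sign}(P\sigma)$, with $\operatorname{sign}(0)=1$. This is an assignment, and it differs from $\sigma$ in every clause it violates. The entries of $P\sigma$ lie in $[-1,1]$, so
$$\|P\sigma\|^2\le\|P\sigma\|_1=\langle\alpha,P\sigma\rangle=\langle\alpha,\sigma\rangle\le3N-2\zeta N.$$
With $\xi=\zeta/3$, it follows that
$$\frac1{\sqrt s}\sum_jt_j(x)=\frac{\langle P\sigma,x\rangle}{\sqrt{3N}}\le\sqrt{1-2\xi}\le1-\xi.$$
Set $\theta=\frac12+\frac\xi4$ and $y_j=t_j(x)/2+\theta/\sqrt s$. Then
$$\|y\|^2\le\tfrac14+\theta(1-\xi)+\theta^2=1-\tfrac{3}{16}\xi^2\le1.$$
Hence $\mathrm{val}\ge\theta/\sqrt s$.

*Running time.* The two cases differ by at least $\zeta/(12\sqrt s)>2\varepsilon$, so an $\varepsilon$-approximation distinguishes them. The length of the instance and the time to build it are at most $s7^{N/s}\mathrm{poly}(N)\le8^{N/s}$ for large $N$. For small $\varepsilon$, this is at most $2^{\zeta N}$. An algorithm with running time $O(I^{c_1/\varepsilon^2})$ would finish in time $O(2^{3750c_1N/\zeta^2})$. Taking $c_1=\zeta^3/3750$ contradicts Gap-ETH. ∎

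## B Omitted Proofs for Section 3

**Proof of Theorem 3.2.** Fix $x$ and write $g_k(y)$ for $g_k(x,y)$. Set $g_0\equiv0$, $e_0=0$ and $\Delta=\Lambda/s$.

Write $\lambda/\Delta=\nu+r$ with $\nu\in\mathbb N^K$ and $r\in[0,1)^K$, and let $j=\lceil\|r\|_1\rceil$. Then $j\le K$. Also $j\le s-\|\nu\|_1$, because the right side is an integer that bounds $\|r\|_1$. If $j=0$, then $\lambda\in\Gamma_s$ and we are done. Otherwise put $q=r/j$, so that
$$\lambda=\Delta(\nu+jq),\qquad q\ge0,\qquad\|q\|_1\le1.$$
We replace the $j$ copies of $q$, one at a time, by vectors from $\{e_0,\dots,e_K\}$.

For $\mu>0$ and $\theta\in\mathbb R^K_+$, define
$$H_\theta(y)=\mathcal L_x(y,\theta)-\frac\mu2\|y-y^{(0)}\|^2,\qquad\Psi(\theta)=\max_{y\in Y}H_\theta(y).$$
We claim that for each $\theta\ge0$, some $k\in\{0,\dots,K\}$ satisfies
$$\Psi(\theta+\Delta e_k)\le\Psi(\theta+\Delta q)+\frac{\Delta^2G^2}{2\mu}.\tag{3}$$

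To see this, let $u$ maximize $H_\theta$ on $Y$. Since $H_\theta$ is $\mu$-strongly concave,
$$H_\theta(y)\le H_\theta(u)-\frac\mu2\|y-u\|^2\qquad\text{for all }y\in Y.$$
The number $q\cdot g(u)$ is a convex combination of $g_0(u),\dots,g_K(u)$, so some $k$ has $g_k(u)\le q\cdot g(u)$. For this $k$ and every $y\in Y$,
$$\begin{aligned}H_{\theta+\Delta e_k}(y)&\le H_\theta(u)+\Delta g_k(u)+\Delta G\|y-u\|-\frac\mu2\|y-u\|^2\\&\le H_{\theta+\Delta q}(u)+\frac{\Delta^2G^2}{2\mu}.\end{aligned}$$
This proves (3).

Apply (3) $j$ times, each time taking $\theta$ to be the current multiplier minus one remaining copy of $\Delta q$. Each such $\theta$ is non-negative. We end at $\lambda'=\Delta(\nu+e_{k_1}+\dots+e_{k_j})\in\Gamma_s$, with
$$\Psi(\lambda')\le\Psi(\lambda)+\frac{j\Delta^2G^2}{2\mu}.$$
Since $\Psi(\theta)\le\Phi(x,\theta)\le\Psi(\theta)+\mu R^2/2$,
$$\Phi(x,\lambda')\le\Phi(x,\lambda)+\frac{j\Delta^2G^2}{2\mu}+\frac{\mu R^2}2.$$
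For $\mu=\Delta G\sqrt j/R$, the error is $\Delta GR\sqrt j\le E_s$.

The upper bound on the game value follows by taking $(x,\lambda)=(x^*,\lambda^*)$. The lower bound is weak duality, $\Phi(x,\lambda)\ge V(x)$.

If $f$ is $\mu$-strongly concave in $y$, omit the quadratic term from $H_\theta$. Then (3) holds with $\Psi=\Phi(x,\cdot)$, and the total error is $j\Delta^2G^2/(2\mu)$. ∎

## C Omitted Proofs for Section 4

**Proof of Theorem 4.1.** Fix $\lambda\in\Gamma$. Weak duality, convexity in $x$, and (1) for the inner player give
$$V(\bar x_\lambda)\le\Phi(\bar x_\lambda,\lambda)\le\max_{y\in Y}\frac1T\sum_{t<T}\mathcal L_{x^{(t)}}(y,\lambda)\le v_\lambda+\frac{\ell R}{\sqrt T}.\tag{4}$$
For every $x\in X$, (1) for the outer player gives
$$v_\lambda\le\frac1T\sum_{t<T}\mathcal L_x(y^{(t)},\lambda)+\frac{\ell D}{\sqrt T}\le\Phi(x,\lambda)+\frac{\ell D}{\sqrt T}.\tag{5}$$
By Theorem 3.2, some $\lambda'\in\Gamma_s$ has $\Phi(x^*,\lambda')\le V^*+E_s$. In the oracle case, take $\lambda'=\lambda^*$, for which the error is $0$. Then
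$$V^*-\frac{\ell R}{\sqrt T}\le V(\hat x)-\frac{\ell R}{\sqrt T}\le v_{\hat\lambda}\le v_{\lambda'}\le V^*+E_s+\frac{\ell D}{\sqrt T}.$$
This proves the first and third estimates.

The set $Y(\hat x)$ is convex, so it contains $\hat y$. By non-expansiveness, each of its points is within distance $R$ of $\Pi_{Y(\hat x)}(y^{(0)})$. Applying (1) to the fixed function $-f(\hat x,\cdot)$ and using concavity proves the second estimate. ∎

**Remark C.1.** Suppose $f$ and the $g_k$ have a common smoothness constant. For each $\lambda$, $T$ extragradient steps give averages $(\bar x_\lambda,\bar y_\lambda)$ with duality gap $O(1/T)$ [19]. Set $v_\lambda=\mathcal L_{\bar x_\lambda}(\bar y_\lambda,\lambda)$. The bounds between the outermost terms of (4) and (5) then hold with this gap as the error. In Step 3, the same method also has error $O(1/T)$. The rest of the proof is unchanged.

**The hard games.** Both lower bounds use one family. Choose $a,b>0$ with $a^2+b^2=1$, numbers $0<\tau<b$ and $\rho>a$, and a positive integer $M\le K$. Suppose that the accuracy $\varepsilon$ is less than
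$$\gamma:=\frac{\rho-a}{\sqrt M},\qquad\text{and put}\qquad c=\frac{b\tau}{a(b-\tau)},\qquad\beta=\frac{c^2}{\gamma-\varepsilon}.$$
The strategy sets and constraints are
$$X=\{x\in[0,\tau]^K:\|x\|\le\rho\},\qquad Y=\{(y,z)\in\mathbb R^K\times\mathbb R:\|y\|^2+z^2\le1\},$$
$$g_k(x,(y,z))=ay_k+bz-x_k.$$
With the origins as initial points, we may take $G=R=1$ and $D=\rho$. The point $(0,1)$ satisfies every constraint with slack at least $b-\tau$.

Let $B$ be the ball of radius $a$ about the origin of $\mathbb R^K$, and let $C_p=\operatorname{conv}(B\cup\{p\})$. Define
$$\omega(t)=\max_{0\le u\le c}\Big(ut-\frac{u^2}{2\beta}\Big),\qquad F_p(x)=\omega(\operatorname{dist}(x,C_p)),\qquad f_p(x,(y,z))=F_p(x)-bz.$$
The function $F_p$ is a Moreau envelope of $c\operatorname{dist}(\cdot,C_p)$. It is non-negative, convex, $c$-Lipschitz and $\beta$-smooth. Its value and gradient at $x$ depend on $p$ only through $\Pi_{C_p}(x)$. Assumption 3.1 holds, and we write $V_p$ for the value function.

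Call $p$ *admissible* if $p\in X$, $\|p\|=\rho$, and $p$ has at most $M$ non-zero entries. Say that $x$ *detects* $p$ if $\langle p,x\rangle>a\|x\|$.

**Lemma C.2.** *Let $p$ be admissible.*

*(a) If $x$ does not detect $p$, then $f_p$ and $f_0$ have the same value and gradient at every $(x,(y,z))$.*

*(b) Every $\varepsilon$-optimal strategy for $f_p$ detects $p$.*

*(c) Every optimal multiplier satisfies $\|\lambda^*\|_1\le(b-\gamma)/(b-\tau)$.*

*Proof.* (a) It suffices to show that $\Pi_{C_p}(x)=\Pi_B(x)$. This is clear for $x\in B$. Otherwise, $C_p$ lies in the half-space $\{w:\langle w,x\rangle\le a\|x\|\}$. The point of this half-space nearest to $x$ is $ax/\|x\|$, which belongs to $B\subset C_p$.

(b) Write $V_p=F_p-h$, where $h(x)=\min\{bz:(y,z)\in Y(x)\}$. We first show that
$$h(x)\le c\operatorname{dist}(x,B)\qquad\text{for all }x\in X.\tag{6}$$
If $\|x\|\le a$, the response $(x/a,0)$ is feasible. If $r=\|x\|>a$, put
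$$\theta=\frac{1-a/r}{b/\tau-a/r}\in(0,1),\qquad(y,z)=\big((1-\theta)x/r,\ \theta\big)\in Y.$$
Since $x_k\le\tau$,
$$ay_k+bz\ge\big((1-\theta)a/r+\theta b/\tau\big)x_k=x_k.$$
So this response is feasible, and $h(x)\le b\theta\le c(r-a)$. This proves (6).

If $x\in X$ does not detect $p$, then (a), (6) and $\omega(t)\ge ct-c^2/(2\beta)$ give
$$V_p(x)\ge-\frac{c^2}{2\beta}=-\frac{\gamma-\varepsilon}2>-\gamma+\varepsilon.$$

Now take $x=p$. Multiplying the $k$th constraint by $p_k\ge0$ and summing shows that every feasible response satisfies $a\rho+bz\|p\|_1\ge\rho^2$. Since $\|p\|_1\le\rho\sqrt M$, we get $h(p)\ge\gamma$. As $F_p(p)=0$, it follows that $V_p^*\le-\gamma$, which proves (b).

(c) Apply (2) with the point $(0,1)$, using $V_p^*\le-\gamma$ and $f_p(x^*,(0,1))\ge-b$. ∎

**Lemma C.3.** *Suppose $p$ is a random admissible point, and each fixed $x$ detects $p$ with probability at most $\pi$. If an algorithm uses $Q$ queries and $j$ bits of advice, and succeeds on each $f_p$ with probability at least $1/2$, then $2^j(Q+1)\ge1/(2\pi)$.*

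*Proof.* Fix the algorithm's random bits and an advice string, and run it on $f_0$ for at most $Q$ queries. Its queries and output give at most $Q+1$ outer strategies, none of which depends on $p$. If none detects $p$, then by Lemma C.2(a) the run on $f_p$ is identical, and by Lemma C.2(b) it fails. A union bound over these strategies and over advice strings bounds the success probability by $2^j(Q+1)\pi$. Averaging over the random bits completes the proof. ∎

Both remaining proofs use the following random set. Take $M$ disjoint blocks of $N=\lfloor K/M\rfloor\ge K/(2M)$ coordinates. Let $S$ contain one independent uniform element of each block. Any fixed set of size $i$ lies in $S$ with probability at most $N^{-i}$. Hence, for every fixed set $H$,
$$\Pr\big[|S\cap H|\ge i\big]\le\binom{|H|}{i}N^{-i}.\tag{7}$$
For a unit vector $w$ and a threshold $\theta>0$, the set $H=\{k:w_k>\theta\}$ satisfies
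$$|H|\le\theta^{-2},\qquad\langle\mathbf 1_S,w\rangle\le\sqrt{|S\cap H|}+M\theta.\tag{8}$$
The point $x=0$ detects nothing, and otherwise detection depends only on $w=x/\|x\|$.

**Proof of Theorem 4.3.** Put $\varepsilon_0=\varepsilon/(\Lambda GR)<1/\sqrt s$. Choose $\varepsilon_0<\tau<b<1/\sqrt s$. Then $a=\sqrt{1-b^2}>\tau\sqrt{s-1}$. Let $\rho=\tau\sqrt M$. As $M\to\infty$,
$$\gamma=\tau-\frac a{\sqrt M}\to\tau,\qquad\Lambda':=\frac{b-\gamma}{b-\tau}\to1.$$
Fix $M$, independently of $K$, so large that $\rho>a$ and $\varepsilon':=\varepsilon_0\Lambda'<\gamma$. For $K\ge M$, use the hard games at accuracy $\varepsilon'$ with the admissible point $p=\tau\mathbf 1_S$. By Lemma C.2(c), their optimal multipliers have $\ell_1$-norm at most $\Lambda'$.

Apply (8) with $\theta=(a/\tau-\sqrt{s-1})/M>0$. If $|S\cap H|\le s-1$, then $\langle p,w\rangle\le a$, so $w$ does not detect $p$. By (7), the detection probability is at most
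$$(\theta^2N)^{-s}=O(K^{-s}).$$
Lemma C.3 with $j=0$ gives $Q=\Omega(K^s)$.

Finally, dilate the inner variables by $R$, multiply the constraints by $GR$, and multiply the objective by $\Lambda GR/\Lambda'$. The rescaled games have constants $R,G,\Lambda$, and accuracy $\varepsilon'$ becomes $\varepsilon$. Their outer radius, gradient bounds and smoothness constant do not depend on $K$. ∎

**Proof of Theorem 4.4.** Take $a=1/4$, $b=\sqrt{15}/4$, $\tau=1/2$ and
$$M=\min\{K,\lfloor2^{-24}\varepsilon^{-2}\rfloor\}\ge2.$$
Then $\varepsilon\sqrt M\le2^{-12}$, $c<5$ and $b/(b-\tau)<3$. For $\rho\le1/2$, the hard games therefore have the constants in the statement. We consider two distributions for $p$ and use the harder one.

*A random direction.* Let $\rho=a+2\varepsilon\sqrt M\le1/2$, so that $\gamma=2\varepsilon$. Let $p=\rho u$, where $u$ is uniform on the non-negative part of the unit sphere in the first $M$ coordinates. A fixed $x$ can detect $p$ only if $u$ lies in a fixed cap of angular radius $\varphi$, where $\cos\varphi=a/\rho$. Here
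$$\sin^2\varphi\le2(\rho-a)/a=16\varepsilon\sqrt M.$$
The substitution $\sin t=\sin\varphi\sin t'$, for which $dt\le\sin\varphi\,dt'$, gives
$$\int_0^\varphi\sin^{M-2}t\,dt\le\sin^{M-1}\varphi\int_0^{\pi/2}\sin^{M-2}t'\,dt'.$$
So the cap occupies at most a fraction $\frac12\sin^{M-1}\varphi$ of the sphere. The non-negative part occupies a fraction $2^{-M}$. Using $64\le(\varepsilon\sqrt M)^{-1/2}$ and $M\ge2$, the detection probability is at most
$$(64\varepsilon\sqrt M)^{(M-1)/2}\le(M\varepsilon^2)^{M/16}=:\pi_1.$$

*A random support.* Let $\rho=1/2$ and $p=\mathbf 1_S/(2\sqrt M)$, so that $\gamma=1/(4\sqrt M)>\varepsilon$. Apply (8) with $\theta=1/(4\sqrt M)$. Then $|H|\le16M$, and detection requires $|S\cap H|>M/16$. By (7) with $i=\lceil M/16\rceil$, the detection probability is at most
$$\min\{1,(256e/N)^i\}\le(1400M/K)^{M/16}=:\pi_2.$$

*Combining the bounds.* Put $\Xi=K/(M^2\varepsilon^2)\ge2^{24}>1400^2$. Then
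$$\min\{\pi_1,\pi_2\}\le\sqrt{\pi_1\pi_2}=(1400/\Xi)^{M/32}\le\Xi^{-M/64}.$$
Recall that $\varepsilon^{-2}\le s\le2\varepsilon^{-2}$. If $M=K$, then $s/K\le2\Xi$, and
$$\binom{K+s}{K}\le\big(e(1+2\Xi)\big)^M\le\Xi^{2M}.$$
If $M<K$, then $s\le2^{26}M$ and $K/s\le K\varepsilon^2\le\Xi$, and
$$\binom{K+s}{s}\le\big(e(1+\Xi)\big)^s\le\Xi^{2^{27}M}.$$
In both cases $\min\{\pi_1,\pi_2\}\le\binom{K+s}{s}^{-c_0}$ with $c_0=2^{-33}$, a constant we have not tried to optimize. Lemma C.3 completes the proof. ∎
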